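# Learning a Stackelberg Leader's Incentives from Inside a Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who tailors her commitment to each follower discloses part of her payoff matrix to anyone who can create follower accounts. A natural remedy is to make one commitment for the whole population. We show that this can disclose more. A learner adds an arbitrarily small mass of accounts to an unknown population and sees only the resulting commitments. If these accounts can affect the leader's value at all, and the population satisfies a regularity condition that holds generically, the learner recovers the *entire* payoff matrix up to a positive affine transformation. For an $m\times n$ matrix this takes $O(mn)$ queries up to logarithmic factors, however many users there are. The leader may break ties adversarially and optimize inexactly.

For manipulation, the comparison with tailored commitments goes the other way. A single account can efficiently learn to hold the leader to her maximin value in any population. Optimal manipulation, however, can require exponentially many queries.

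## 1 Introduction

In a Stackelberg game, a leader commits to a strategy and followers best respond [Conitzer and Sandholm, 2006, von Stengel and Zamir, 2010]. Her commitment depends on her payoffs, so a competitor or an auditor may try to infer them by presenting followers of their own design.

Chen et al. [2025] studied a leader who computes a separate commitment for every follower. They showed that polynomially many designed followers reveal enough to manipulate her optimally. They also observed that the whole matrix cannot be recovered in their model. Payoffs below the leader's maximin value never occur in equilibrium, and the relative scale of some groups of actions is undetermined.

Many leaders do not personalize. A patrol schedule, a price list or a ranking rule is chosen once for a whole population, as in a Bayesian Stackelberg game [Paruchuri et al., 2008]. The learner's accounts then form a small part of her objective. The remainder is unknown, may be discontinuous, and may have a far longer description than the matrix being sought. This raises the following question.

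> *What do optimal commitments reveal about the leader's incentives when the learner controls only a small part of an unknown crowd?*

### 1.1 Main Result

Let $u\in[0,1]^{m\times n}$ be the leader's payoff from one unit of the learner's accounts, and let $g(x)$ be her payoff from everyone else under commitment $x$. A query adds accounts of total mass at most $\alpha$ and returns a commitment that is nearly optimal for the combined population. The learner's *influence* is the normalized gap between the leader's values when these accounts are most helpful and most harmful to her.

If the influence is zero, the leader can ignore the types in every query of mass $\alpha$. Our main result (Theorem 5.1) is that, for regular crowds, any positive influence reveals all of $u$.

- **Full recovery.** The learner obtains $u$ to any accuracy, up to one scale and one shift. This includes dominated actions and payoffs below the maximin value. For rational data and an exact leader, recovery is exact (Corollary 5.2). This is the equivalence over all mixed profiles that Chen et al. [2025] identify as the ideal goal.
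- **No model of the crowd.** The function $g$ is never estimated. The budget, influence, regularity and accuracy enter the query bound only through logarithms. Every Lipschitz crowd and almost every finite crowd is regular.
- **Weak feedback.** Only the commitment is observed. Ties may be broken adversarially, and an inverse-polynomial optimization error is allowed.

Section 8 turns to manipulation. One indivisible account can learn an optimal threat in polynomial time, with no regularity assumption (Theorem 8.1). This yields near-optimal manipulation when the action that the follower wants is not itself needed in the threat. Without that condition, $2^{\Omega(m)}$ queries can be necessary even when $u$ is known (Theorem 8.3).

### 1.2 Technique Overview

A simple case shows the idea. Let $x\in[0,1]$, $u(x,j)=v_j+b_jx$ and $g(x)=-cx$, where $c$ is large and unknown. An account of weight $\omega$ answers $j$ if $x\ge t$ and $k$ otherwise, where $G=v_j-v_k>0$. It draws the leader to $t$ as long as $t\le t_*=\omega G/(c-\omega b_j)$. Adding a second account that always answers $\ell$ changes the threshold to $t_\ell=\omega G/(c-\omega b_j-\omega b_\ell)$. Hence
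$$1/t_*-1/t_\ell=b_\ell/G,$$
and the crowd has cancelled. For general $g$, the leader may jump to an unrelated commitment after every change. We use three ideas to retain the cancellation.

- First, we randomize the masses of accounts with constant responses. The near-optimal commitments can still be far apart, but they then have almost the same payoff vector $(u(x,1),\dots,u(x,n))$.
- Second, we make the leader indifferent between two separated regions, add a few accounts, and measure how much compensation restores indifference. This gives a linear equation in $u$ that does not involve $g$.
- Third, we choose the regions adaptively, so that the measured commitments form a well-conditioned basis.

### 1.3 Related Work

**Inverse Game Theory** The closest work is Chen et al. [2025]. We take from it the problem, the use of threshold types, and the search for two equally good profiles. Their learner controls the leader's entire objective, so an indifference is directly an equation in $u$. In a crowd, each indifference also contains two unknown values of $g$. Kuleshov and Schrijvers [2015] infer utilities from given equilibria. Zhang et al. [2025] learn utilities by paying the agents, whereas our learner has no currency of known value.

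**Learning to Commit and Deception** Letchford et al. [2009], Peng et al. [2019] and Bollini et al. [2026] study a leader who learns about her followers. Gan et al. [2019] introduced imitative deception. Birmpas et al. [2021] showed that a lone, fully informed follower can induce exactly the profiles that give the leader at least her maximin value. Corollary 8.2 uses their combination of an offer with a zero-sum threat.

**Collective Action** Hardt et al. [2023] and Gauthier et al. [2025] study how a small share of users can steer a classifier whose objective is known. Here the objective is what the users are trying to learn.

**Tools** Lemma 4.2 adapts the random finite-difference argument of Lee et al. [2018]. Our measurement is a quantitative use of the envelope theorem [Milgrom and Segal, 2002], in the spirit of utility elicitation by trade-offs [Wakker and Deneffe, 1996]. The basis updates follow the barycentric spanners of Awerbuch and Kleinberg [2008].

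## 2 Preliminaries

Let $m,n\ge2$, let $\Delta_m$ be the simplex of commitments, and let $e_i$ denote a unit vector. For $x\in\mathbb R^m$, write $u(x,j)=\sum_i x_i\,u(i,j)$ and $\mathbf u(x)=(u(x,1),\dots,u(x,n))$. A *type* is a follower payoff matrix $\theta\in\mathbb R^{m\times n}$. As in a strong Stackelberg equilibrium, followers break ties in the leader's favor, so she receives
$$u_\theta(x)=\max\{u(x,j): j\in\operatorname{argmax}_k\theta(x,k)\}.$$

A *crowd* is any bounded upper semicontinuous function $g:\Delta_m\to\mathbb R$. A *finite crowd* has the form $g=\sum_s w_s\,u^s_{\theta_s}$, with nonnegative weights summing to at most 1. Each user $s$ may have their own action set and their own leader matrix $u^s$ with entries in $[0,1]$.

**Definition 1 (Regularity).** A crowd is *$\rho$-regular* if, for every $x\in\Delta_m$ and $t\in(0,1]$, there are $z_1,\dots,z_m\in\Delta_m$ such that, for all $i,i'$,
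$$z_i-z_{i'}=\rho t\,(e_i-e_{i'}),\qquad \|z_i-x\|_1\le t,\qquad g(z_i)\ge g(x)-t.$$

Some condition of this kind is necessary. If $g$ equals $0$ at one point and $-2$ elsewhere, no unit mass of accounts can move the leader.

A finite crowd is *non-degenerate* if every vector of responses that are simultaneously best at some commitment consists of unique best responses at some commitment.

**Lemma 2.1.** *A crowd that is $\Lambda$-Lipschitz in the $\ell_1$ norm, with $\Lambda\ge1$, is $1/(2\Lambda)$-regular. Finite crowds are non-degenerate for almost all types. A non-degenerate finite crowd whose types have $L$-bit rational entries is $2^{-\mathrm{poly}(m,L)}$-regular, whatever its number of users.*

## 3 Main Problem: Incentive Learning via the Crowd Oracle

Both $u$ and $g$ are unknown. The learner has a budget $\alpha\in(0,1]$.

**Definition 2 (Crowd oracle).** A query is a finitely supported measure $\mu$ on types, of total mass at most $\alpha$. An oracle with *tolerance* $\varepsilon$ returns a commitment that maximizes
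$$U_\mu(x)=g(x)+\sum_\theta\mu(\theta)\,u_\theta(x)$$
to within $\varepsilon$. Its choice may depend on the whole history.

*Remark 1.* The queries of Chen et al. [2025] have $g=0$ and a single type. Ours add an unknown crowd and let several accounts share a commitment. Their impossibility observation shows that full recovery for all regular crowds needs the second feature.

*Remark 2.* An exact oracle for $g$ has tolerance $2\|g-g'\|_\infty$ for any other crowd $g'$. Thus Theorem 5.1 also covers crowds that are merely close to regular ones.

**Definition 3 (Influence).** The learner's influence is $(V^+-V^-)/\alpha$, where
$$V^+=\max_x\big(g(x)+\alpha\max_j u(x,j)\big),\qquad V^-=\max_x\big(g(x)+\alpha\min_j u(x,j)\big).$$

**Observation 3.1.** *If $V^+-V^-\le\varepsilon$, one commitment is a valid answer to every query of mass $\alpha$.*

Indeed, a commitment attaining $V^-$ earns at least $V^-$ against each such query, and nothing earns more than $V^+$. Zero influence is exceptional, since it forces all $n$ responses to give the leader the same payoff at this commitment.

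**Definition 4 (Equivalence).** A matrix $\tilde u$ is *$\delta$-equivalent* to $u$ if there are $G>0$ and $c\in\mathbb R$ with $|G\,\tilde u(i,j)+c-u(i,j)|\le\delta$ for all $i,j$.

Such a matrix correctly orders any two mixed profiles whose true payoffs differ by more than $2\delta$.

## 4 Warm-up: Bribes and Stability

We use three kinds of types. The *indifferent* type $\theta=0$ contributes $\max_j u(x,j)$. The *constant* type $j$ has $j$ as a strictly dominant action and contributes $u(x,j)$.

For the third kind, take an affine function $h$, the half-space $H=\{x\in\Delta_m:h(x)\ge0\}$, and actions $j\ne k$. A *threshold* type has payoff $h(x)$ for $j$, payoff $0$ for $k$, and payoff $-1$ for all other actions. A *bribe of size $a$ with pair $(j,k)$ on $H$* converts mass $a$ from constant type $k$ to this type.

**Observation 4.1.** *This bribe adds $0$ to the leader's objective where $h<0$. It adds $a\,(u(x,j)-u(x,k))$ where $h>0$, and the positive part of that amount where $h=0$.*

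The value of a bribe is unknown and varies with $x$. The next lemma makes it nearly constant on the commitments that matter. Write $\Xi(R,\zeta,p)=pR\zeta^2/(8n)$.

**Lemma 4.2 (Stability).** *Let $X\subseteq\Delta_m$ be nonempty, let $\tilde g$ be bounded, and draw $y$ uniformly from an axis-parallel cube of side $R$ in $\mathbb R^n$. With probability at least $1-p$, any two points $x,x'$ that maximize $\tilde g+y\cdot\mathbf u$ over $X$ to within $\Xi(R,\zeta,p)$ satisfy $\|\mathbf u(x)-\mathbf u(x')\|_\infty\le\zeta$.*

## 5 Main Theorem and Approach Overview

**Theorem 5.1.** *There are an absolute constant $C$ and a randomized algorithm with the following guarantee. Given $\alpha,\rho,\gamma,\delta,p\in(0,1]$, let*
$$\varepsilon_0=\Big(\frac{\alpha\rho\gamma\delta p}{mn}\Big)^{C}.$$
*Suppose that the crowd is $\rho$-regular, the influence is at least $\gamma$, and the oracle has tolerance $\varepsilon_0$. With probability at least $1-p$, the algorithm outputs a matrix $\delta$-equivalent to $u$.*

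*It makes $O(mn\log^2(1/\varepsilon_0))$ queries and runs in time polynomial in $m$, $n$, $\log(1/\varepsilon_0)$ and the length of the answers. Each query uses at most $n+3$ types. Their masses may be restricted to multiples of any given unit $\omega\le\varepsilon_0$.*

**Corollary 5.2.** *Suppose that the oracle is exact, the influence is at least $\gamma$, and the crowd is finite and non-degenerate. If $u$ and the crowd's types have $L$-bit rational entries, then with probability at least $1-p$ an exact positive affine transformation of $u$ is learned from $\mathrm{poly}(m,n,L,\log(1/(\alpha\gamma p)))$ queries.*

### 5.1 Normalization and Parameters

Divide the objective by $\alpha$. The budget becomes 1 and the crowd becomes $\alpha\rho$-regular, as one sees by applying Definition 1 with $\alpha t$. In Sections 5–7 we use this normalization and rename $\alpha\rho$ as $\rho$. Set
$$
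\begin{aligned}
&\kappa=\gamma/16, && R=\gamma/(16n),\\
&\zeta_1=\gamma\delta/(128n), && \xi_1=\Xi(R,\zeta_1,p/3), && a=\xi_1/10,\\
&B=40/(\rho a\kappa), && \eta=\delta/(4mB), && K=\lceil 2m\log_2(2/\eta)\rceil,\\
&\zeta_2=\kappa\eta/10, && \xi_2=\Xi(R,\zeta_2,p/3), && T=\xi_2/16,\\
&r=\kappa T/4, && \tau=\tfrac12\,\Xi\big(\tfrac r{2n},\zeta_2,\tfrac p{3K}\big), && \varepsilon=\tau\zeta_2 .
\end{aligned}
$$
Each quantity is bounded above and below by fixed powers of $mn/(\rho\gamma\delta p)$. We will use without comment that
$$100\varepsilon\le\tau\le r/2,\qquad r\le T\le\xi_2\le\zeta_2\le\eta\le a\kappa/100,\qquad a\le R/100,\qquad \varepsilon\le a\zeta_1.$$
We describe the algorithm with real masses and tolerance $\varepsilon$. Appendix B accounts for rounding.

### 5.2 The Anchor

Every query contains mass $1-\gamma/4$ of the indifferent type. If the constant types have masses $y\in\mathbb R^n$, the objective is
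$$W_y(x)=g(x)+(1-\gamma/4)\max_j u(x,j)+y\cdot\mathbf u(x).$$
Draw $y^0$ uniformly from $[R,2R]^n$ and submit this *baseline* query. Call the answer $x^0$ the *anchor*, and put
$$v=\mathbf u(x^0),\qquad \Phi=\max W_{y^0},\qquad \operatorname{loss}(x)=\Phi-W_{y^0}(x).$$

**Lemma 5.3.** *With probability at least $1-2p/3$, the following hold.*

*(i) For $i=1,2$, if $\operatorname{loss}(x)\le\xi_i$, then $\|\mathbf u(x)-v\|_\infty\le\zeta_i$.*

*(ii) $\max_\ell|v_\ell-v_1|\ge\gamma/4$.*

*(iii) For every $t\in(0,1]$, there are $z_1,\dots,z_m\in\Delta_m$ with $z_i-z_{i'}=\rho t(e_i-e_{i'})$ and $\operatorname{loss}(z_i)\le2t+\varepsilon$.*

We condition on this event in Sections 6 and 7.

### 5.3 Summary

Section 6 finds actions $j,k$ for which $G=v_j-v_k$ is large. This unknown number serves as our unit. The same section finds *offsets* $o\in\mathbb R^n$, and Section 7 finds *gradients* $f^1,\dots,f^m\in\mathbb R^n$, such that for all $i,\ell$,
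$$|v_\ell-v_1-G\,o_\ell|\le\delta/2,\qquad |u(i,\ell)-v_\ell-G f^i_\ell|\le\delta/2.\tag{1}$$
The matrix $\tilde u(i,\ell)=o_\ell+f^i_\ell$ is then $\delta$-equivalent to $u$, with shift $c=v_1$.

## 6 Learning Offsets

For a pair $P=(j,k)$, let $\operatorname{gap}(P)=\max\{v_j-v_k,0\}$. We compare two gaps by letting two bribes compete.

Let $h(x)=4(x_1-x^0_1)/(\rho a\zeta_1)$. Given pairs $P,Q$ and $\lambda\in[0,1]$, the procedure $\mathrm{Compare}(P,Q,\lambda)$ makes one query for each sign $\sigma=\pm1$. It adds to the baseline a bribe of size $\lambda a$ with pair $P$ on $\{\sigma h\le1\}$, and a bribe of size $a$ with pair $Q$ on $\{\sigma h\ge2\}$. It says *yes* if, for some $\sigma$, the answer lies in $\{\sigma h\ge2\}$.

**Lemma 6.1.** *If Compare says yes, then $\operatorname{gap}(Q)\ge\lambda\operatorname{gap}(P)-8\zeta_1$. Otherwise, $\operatorname{gap}(Q)\le\lambda\operatorname{gap}(P)+8\zeta_1$.*

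A tournament now selects the unit, and binary search measures the other gaps against it.

**Proposition 6.2.** *With $O(n\log(1/\zeta_1))$ queries, we can find actions $j,k$ with $G=v_j-v_k\ge2\kappa$, and offsets $o$ satisfying Eq. (1).*

## 7 Learning Gradients

Fix these actions $j,k$. Let $d=e_j-e_k\in\mathbb R^n$ and $S=\{x:\operatorname{loss}(x)\le\xi_1\}$. Lemma 5.3(i) gives
$$\kappa\le d\cdot\mathbf u(x)\le1\qquad\text{for all }x\in S.\tag{2}$$
On $S$, a bribe with pair $(j,k)$ therefore adds its size times $d\cdot\mathbf u(x)$ throughout its half-space, including the boundary.

### 7.1 Balancing Two Regions

Let $h$ be affine with $h(x^0)=0$. Put $A=\{h\le1\}$ and $H=\{h\ge2\}$, and define
$$F_A(y)=\sup_{x\in S\cap A}W_y(x),\qquad F_H(y)=\sup_{x\in S\cap H}W_y(x).$$
The query $\mathrm{Balance}(y,t)$ starts from constant masses $y-ad$. It places a bribe of size $a$ on $A$ and one of size $a+t$ on $H$, both with pair $(j,k)$. The resulting objective is $W_y$ on $S\cap A$ and $W_{y+td}$ on $S\cap H$.

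**Lemma 7.1.** *Let $y,y'$ be within $\ell_1$-distance $\xi_2/4$ of $y^0$, and let $|t|\le a$.*

*(i) $\mathrm{Balance}(y,t)$ is a legal query, and its answer lies in $S\cap(A\cup H)$. An answer in $A$ implies $F_H(y+td)\le F_A(y)+\varepsilon$. An answer in $H$ implies $F_H(y+td)\ge F_A(y)-\varepsilon$, and it maximizes $W_{y+td}$ over $S\cap H$ to within $\varepsilon$.*

*(ii) $|F_A(y')-F_A(y)-(y'-y)\cdot v|\le\zeta_2\|y'-y\|_1$.*

By (ii), $F_A$ is almost linear, with the same slope for every choice of $h$. We can thus measure changes in $F_H$ in a common unit.

### 7.2 Measuring One Commitment

In each binary search below, an answer in $A$ raises the left endpoint and an answer in $H$ lowers the right endpoint. The search stops at length $\varepsilon$ and returns the right endpoint. The procedure $\mathrm{Measure}(h)$ is as follows.

1. Ask $\mathrm{Balance}(y^0,a/2)$ for both $h$ and $-h$. Keep a sign for which the answer lies in $H$.
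2. Search over $t\in[-a/2,a/2]$ with $\mathrm{Balance}(y^0,t)$, obtaining $t_0$.
3. For $\|q\|_1\le r$, let $s(q)$ denote the result of a search over $s\in[-T,T]$ with $\mathrm{Balance}(y^0+q-sd,\ t_0+s)$.
4. Draw $q$ uniformly from $[0,r/(2n)]^n$. Let $x^1$ be the answer to the query in Step 3 with $s=T$. Return $x^1$ and the vector $f$ with $f_\ell=\big(s(q)-s(q+\tau e_\ell)\big)/\tau$.

In Step 3, the objective on $S\cap H$ does not depend on $s$. The search therefore leaves the randomization in Step 4 intact.

**Lemma 7.2.** *Suppose that $|h(z)|\ge2$ for some $z$ with $\operatorname{loss}(z)\le a\kappa/4$. Then $\mathrm{Measure}(h)$ makes $O(n\log(1/\varepsilon))$ queries and returns $x^1$ with $|h(x^1)|\ge2$. With probability at least $1-p/(3K)$,*
$$\|\mathbf u(x^1-x^0)-Gf\|_\infty\le\eta.$$

### 7.3 Choosing the Regions

The leader chooses $x^1$, but we choose $h$. We take $h$ to be a coordinate along which the current measurements are poorly conditioned. Regularity guarantees that the leader can be moved along it.

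**Proposition 7.3.** *With probability at least $1-p/3$, at most $K$ calls to Measure yield gradients $f^1,\dots,f^m$ satisfying Eq. (1).*

## 8 Manipulation from Inside a Crowd

We return to the original normalization. If $\tilde u$ is $\delta$-equivalent to $u$, then mass $\alpha$ of type $-\tilde u$ holds the leader to $V^-+2\alpha\delta$. A threat of this quality can also be learned without divisible accounts or regularity.

The *single-account oracle* takes one type, of weight $\alpha$. It returns an exactly optimal commitment together with a leader-preferred best response of that type. Ties are otherwise arbitrary.

**Theorem 8.1.** *For every crowd, a deterministic algorithm using $\mathrm{poly}(m,n,\log(1/\delta))$ single-account queries finds a type against which the leader's optimal value is at most $V^-+\alpha\delta$. Its running time is polynomial in these parameters and the length of the answers.*

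Let $V^-_j$ be the value $V^-$ when the account cannot use action $j$.

**Corollary 8.2.** *Given a true payoff $u^F\in[0,1]^{m\times n}$, within the same bounds one can find a type and an equilibrium $(x^*,j^*)$ that it induces with the following property: $u^F(x^*,j^*)\ge u^F(x,j)-\delta$ whenever $g(x)+\alpha u(x,j)>V_j^-+\alpha\delta$.*

Every inducible profile satisfies $g(x)+\alpha u(x,j)\ge V^-$. The corollary is therefore optimal, up to its margins, for every action with $V_j^-=V^-$. This holds, for example, if another action gives the leader the same payoffs as $j$. When the desired action is also needed as a threat, the crowd can protect the leader.

**Theorem 8.3.** *For every $m\ge4$, there are known $m\times2$ matrices $u$ and $u^F$, a budget $\alpha=1/(300m^2)$, and a family of 1-Lipschitz crowds with exact oracles, such that:*

*(i) For each crowd, some single type induces a unique equilibrium, in which the learner's payoff per unit of budget is 1.*

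*(ii) Against a uniformly random crowd of the family, any algorithm making $Q$ crowd queries obtains more than $1/2$ per unit of budget in some query with probability at most $2Q\,e^{-(m-2)/32}$.*

*Each crowd can be replaced by one additional follower with $O(m^2)$ actions.*

## 9 Conclusion

Serving all followers with one commitment does not hide the leader's incentives. In a regular crowd, any group of accounts with positive influence can recover her whole payoff matrix. The crowd can still make the best manipulation exponentially hard to find.

Two quantitative questions remain. The exponent $C$ in our proof is large, and the best trade-off between the leader's optimization error and the learner's accuracy is unknown. Our algorithm also uses finely divisible masses. It would be useful to know for which crowds a number of accounts independent of the population size suffices.

## A Omitted Proofs in Sections 2 and 4

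### A.1 Proof of Lemma 2.1

For a Lipschitz crowd, take $z_i=(1-\rho t)x+\rho t\,e_i$.

For a finite crowd, fix a response vector $J$. It is a vector of best responses on $P_J=\{x\in\Delta_m:M_Jx\ge0\}$, where the rows of $M_J$ are differences of columns of the types. Let $\nu_J=\max_{x\in\Delta_m}\min_i(M_Jx)_i$. The crowd is degenerate exactly when some $\nu_J=0$. The entries of $M_J$ are linearly independent functions of the types, and adding a constant to all of them adds that constant to $\nu_J$. By Fubini's theorem, degeneracy has measure zero.

Now let the crowd be non-degenerate with $L$-bit types. Given $x$, let $J$ be a leader-preferred response vector at $x$, so that $\nu_J>0$. The linear program defining $\nu_J$ has an optimal vertex determined by $m+1$ constraints. Hence $\nu_J\ge\nu$ for some $\nu=2^{-\mathrm{poly}(m,L)}\le1$ independent of $J$.

Let $x^\circ$ attain $\nu_J$, and put $\sigma=\nu/2^{L+2}$. The entries of $M_J$ have absolute value at most $2^{L+1}$, so $(1-\sigma)x^\circ+\sigma e_i\in P_J$. By convexity,
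$$z_i=(1-t/2)\,x+(t/2)\big((1-\sigma)x^\circ+\sigma e_i\big)\in P_J.$$
We have $\|z_i-x\|_1\le t$ and $g(z_i)\ge\sum_sw_su^s(z_i,J_s)\ge g(x)-t$. Thus $\rho=\sigma/2$ works. ∎

### A.2 Proof of Lemma 4.2

Let $F(y)=\sup_{x\in X}(\tilde g(x)+y\cdot\mathbf u(x))$ and $s=pR\zeta/(2n)$. Then $\xi:=\Xi(R,\zeta,p)=s\zeta/4$. Since $F$ is convex,
$$D_\ell(y)=F(y+se_\ell)+F(y-se_\ell)-2F(y)\ge0.$$
The increments $F(y)-F(y-se_\ell)$ lie in $[0,s]$. The integral of $D_\ell$ along coordinate $\ell$ telescopes, and so is at most $s^2$. Hence $\mathbb E D_\ell\le s^2/R$. By Markov's inequality and a union bound, $D_\ell\le s\zeta/2$ for all $\ell$ with probability at least $1-p$.

A $\xi$-maximizer $x$ satisfies $F(y\pm se_\ell)\ge F(y)-\xi\pm s\,u(x,\ell)$. These two inequalities place $u(x,\ell)$ in an interval that does not depend on $x$ and has length $(D_\ell+2\xi)/s\le\zeta$. ∎

## B Omitted Proofs in Section 5

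### B.1 Proof of Lemma 5.3

For (i), apply Lemma 4.2 twice and use $\operatorname{loss}(x^0)\le\varepsilon$.

For (ii), let $U^+=g+\max_ju(\cdot,j)$. Since $\|y^0\|_1\le\gamma/8$, we have $U^+-\gamma/4\le W_{y^0}\le U^+$. It follows that
$$g(x^0)+\max_\ell v_\ell\ge V^+-\gamma/4-\varepsilon.$$
On the other hand, $g(x^0)+\min_\ell v_\ell\le V^-\le V^+-\gamma$. So $\max_\ell v_\ell-\min_\ell v_\ell\ge\gamma/2$, which gives (ii).

For (iii), apply regularity at $x^0$ and note that $W_{y^0}-g$ is 1-Lipschitz in the $\ell_1$ norm. ∎

### B.2 Proof of Theorem 5.1

Lemma 5.3 and Propositions 6.2 and 7.3 give Eq. (1) with probability at least $1-p$. We abort if a step cannot be carried out or if more than $K$ calls to Measure are needed. The number of queries is then always $O(Kn\log(1/\varepsilon))=O(mn\log^2(1/\varepsilon_0))$. Each query uses the indifferent type, $n$ constant types and at most two threshold types.

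In the original normalization, round every mass down to a multiple of $\omega$, with error at most $2\omega$. This lowers the objective by between $0$ and $2(n+3)\omega$. The answer is therefore valid for the unrounded normalized query with tolerance $(2n+7)\varepsilon_0/\alpha$, which is at most $\varepsilon$ for a sufficiently large absolute constant $C$. The random vectors enter only through the masses, so they need only be sampled to this precision. The remaining computation is the rational linear algebra in Appendix D.3. ∎

### B.3 Proof of Corollary 5.2

Positive influence implies that $u$ is not constant, so its range is at least $2^{-2L}$. The normalized matrix $(u-\min u)/(\max u-\min u)$ has entries with denominators at most $2^{4L}$.

Apply Lemma 2.1 and Theorem 5.1 with $\delta=2^{-cL}$ for a large constant $c$, and normalize the output in the same way. Each entry is then within $2^{-8L-2}$ of its true value. Continued fractions recover it exactly. ∎

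## C Omitted Proofs in Section 6

### C.1 Proof of Lemma 6.1

Write $P=(j,k)$ and $Q=(j',k')$. The queries are legal because $2a\le R$. The two bribes have disjoint regions and change the objective by at most $a$. Every answer thus has loss at most $2a+\varepsilon\le\xi_1$, and Lemma 5.3(i) applies to it.

Suppose an answer lies in $\{\sigma h\ge2\}$. Its objective is at most $\Phi+a(\operatorname{gap}(Q)+2\zeta_1)$. The objective at $x^0$ is at least $\Phi-\varepsilon+\lambda a(v_j-v_k)$. Hence
$$\lambda(v_j-v_k)\le\operatorname{gap}(Q)+2\zeta_1+2\varepsilon/a.$$
The right side is nonnegative, so we may replace the left side by $\lambda\operatorname{gap}(P)$.

Suppose instead that Compare says no. Lemma 5.3(iii) with $t=a\zeta_1$ gives points with $h(z_1)-h(z_2)=4$. For some sign $\sigma$, the region $\{\sigma h\ge2\}$ therefore contains a point $z$ of loss at most $2a\zeta_1+\varepsilon\le\xi_1$. In that query, the objective at $z$ is at least
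$$\Phi-2a\zeta_1-\varepsilon+a(v_{j'}-v_{k'}-2\zeta_1).$$
The answer lies outside this region, so its objective is at most $\Phi+a(\lambda\operatorname{gap}(P)+2\zeta_1)$. Thus
$$v_{j'}-v_{k'}\le\lambda\operatorname{gap}(P)+6\zeta_1+2\varepsilon/a.$$
Again we may take the positive part of the left side. Both claims follow from $\varepsilon\le a\zeta_1$. ∎

### C.2 Proof of Proposition 6.2

Scan the pairs $(\ell,1)$ and $(1,\ell)$ for $\ell\ne1$. Keep a current pair $P$, and replace it by the next pair $Q$ when $\mathrm{Compare}(P,Q,1)$ says yes. By Lemma 6.1, the surviving gap is always within $8\zeta_1$ of the larger of the two. The final gap $G$ is therefore within $16n\zeta_1$ of the largest gap in the list. Lemma 5.3(ii) gives $G\ge\gamma/4-\gamma/8=2\kappa$.

For each $Q$ in the list, run binary search on $\lambda\in[0,1]$ with $\mathrm{Compare}(P,Q,\lambda)$. The endpoints always satisfy
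$$\lambda^-G-16n\zeta_1\le\operatorname{gap}(Q)\le\lambda^+G+16n\zeta_1.$$
Stopping at length $\zeta_1$ gives $\lambda_Q$ with $|\operatorname{gap}(Q)-\lambda_QG|\le17n\zeta_1$. Set $o_1=0$ and $o_\ell=\lambda_{(\ell,1)}-\lambda_{(1,\ell)}$. Since $v_\ell-v_1=\operatorname{gap}(\ell,1)-\operatorname{gap}(1,\ell)$, the error is at most $34n\zeta_1\le\delta/2$. ∎

## D Omitted Proofs in Section 7

### D.1 Proof of Lemma 7.1

(i) After the bribes, each constant type has mass at least $R-\xi_2/4-2a>0$. The total mass is at most $1-\gamma/8+\xi_2/4\le1$. So the query is legal. Its objective differs from $W_{y^0}$ by at most $4a$ everywhere. The answer thus has loss at most $8a+\varepsilon\le\xi_1$ and lies in $S$.

By Eq. (2), the objective on $S\setminus(A\cup H)$ is at most $\Phi+\xi_2/4-a\kappa$. At $x^0$ it is at least $\Phi-\varepsilon-\xi_2/4$. The difference exceeds $\varepsilon$, so the answer lies in $A\cup H$. Its objective is at least $\max\{F_A(y),F_H(y+td)\}-\varepsilon$, which gives the remaining claims.

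(ii) Let $x$ maximize $W_y$ over $S\cap A$ to within $\iota\le\xi_2/4$. Since $x^0\in S\cap A$, we have $\operatorname{loss}(x)\le\varepsilon+\iota+\xi_2/2\le\xi_2$. Lemma 5.3(i) gives
$$F_A(y')\ge W_{y'}(x)\ge F_A(y)-\iota+(y'-y)\cdot v-\zeta_2\|y'-y\|_1.$$
Let $\iota\to0$, and then exchange $y$ and $y'$. ∎

### D.2 Proof of Lemma 7.2

**Steps 1 and 2.** For a sign with $z\in H$, Eq. (2) gives
$$F_H(y^0+ad/2)\ge\Phi+a\kappa/4>F_A(y^0)+\varepsilon.$$
So Step 1 succeeds. Whichever sign is kept, $S\cap H$ is nonempty. The function $D(t)=F_H(y^0+td)-F_A(y^0)$ is then 1-Lipschitz, with $D(a/2)\ge-\varepsilon$ and $D(-a/2)\le\varepsilon-a\kappa/2<0$. The search maintains $D\le\varepsilon$ at its left endpoint and $D\ge-\varepsilon$ at its right endpoint. Hence $|D(t_0)|\le2\varepsilon$.

**Step 3.** Put $y^1=y^0+t_0d$ and
$$D_q(s)=F_H(y^1+q)-F_A(y^0+q-sd).$$
Lemma 7.1 applies because $r+2T\le\xi_2/4$ and $|t_0+s|\le a$. By Eq. (2), $D_q$ increases at a rate between $\kappa$ and 1. Also $|D_q(0)|\le2\varepsilon+2r$. Since $\kappa T=4r$, we get $D_q(-T)<-\varepsilon$ and $D_q(T)>\varepsilon$. As in Step 2, it follows that
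$$|D_q(s(q))|\le2\varepsilon.\tag{3}$$
Moreover, $x^1$ lies in $S\cap H$ and maximizes $W_{y^1+q}$ there to within $\varepsilon$.

**Step 4.** The set $S\cap H$ and the vector $y^1$ are fixed before $q$ is drawn. By Lemma 4.2, with probability at least $1-p/(3K)$, every $2\tau$-maximizer $x$ of $W_{y^1+q}$ over $S\cap H$ has $\|\mathbf u(x)-\mathbf u(x^1)\|_\infty\le\zeta_2$. These points include all sufficiently accurate maximizers at $y^1+q$ and at $y^1+q+\tau e_\ell$. Evaluating each kind at the other parameter, as in Lemma 7.1(ii), gives
$$\big|F_H(y^1+q+\tau e_\ell)-F_H(y^1+q)-\tau\,u(x^1,\ell)\big|\le\tau\zeta_2.$$

By Eq. (3), this increment of $F_H$ is within $4\varepsilon$ of an increment of $F_A$ whose argument changes by $\tau(e_\ell+f_\ell d)$. By Lemma 7.1(ii), that increment is within $\tau\zeta_2(1+2|f_\ell|)$ of $\tau(v_\ell+Gf_\ell)$. Dividing by $\tau$ and using $\varepsilon=\tau\zeta_2$, we obtain
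$$|u(x^1,\ell)-v_\ell-Gf_\ell|\le6\zeta_2+2\zeta_2|f_\ell|.\tag{4}$$
In particular $(G-2\zeta_2)|f_\ell|\le2$, so $|f_\ell|\le2/\kappa$. The right side of Eq. (4) is therefore at most $10\zeta_2/\kappa=\eta$. The procedure runs $n+2$ searches, which gives the query bound. ∎

### D.3 Proof of Proposition 7.3

Let $E=\{b\in\mathbb R^m:\sum_ib_i=0\}$. We maintain a basis $b^1,\dots,b^{m-1}$ of $E$ and vectors $\phi^\nu\in\mathbb R^n$ with
$$\|\mathbf u(b^\nu)-G\phi^\nu\|_\infty\le2\eta.\tag{5}$$
Initially $b^\nu=\eta(e_\nu-e_m)$ and $\phi^\nu=0$. Let $c_\nu:E\to\mathbb R$ be the coordinate functionals of the current basis.

Suppose that $c_\nu(e_i-e_{i'})\ge B$ for some $\nu,i,i'$. Put $h(x)=c_\nu(x-x^0)$. Lemma 5.3(iii) with $t=a\kappa/10$ gives points of loss at most $a\kappa/4$ with $h(z_i)-h(z_{i'})\ge4$. One of them meets the hypothesis of Lemma 7.2, so $\mathrm{Measure}(h)$ returns $x^1$ and $f$ with $|c_\nu(x^1-x^0)|\ge2$.

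Round $x^1-x^0$ to a vector $b\in E$ within $\ell_1$-distance $\eta$ such that $|c_\nu(b)|\ge3/2$. Replace $(b^\nu,\phi^\nu)$ by $(b,f)$. This preserves Eq. (5), except with probability $p/(3K)$.

Consider the absolute determinant of the basis in the first $m-1$ coordinates. It starts at $\eta^{m-1}$ and grows by a factor of at least $3/2$ with each replacement. By Hadamard's inequality it never exceeds $2^{m-1}$. So there are at most $K$ replacements, and the total failure probability is at most $p/3$. The lower bound on the determinant and Cramer's rule also show that $O(m\log(1/\eta))$ bits per coordinate suffice for the rounding.

At termination, $|c_\nu(e_i-e_{i'})|<B$ for all $\nu,i,i'$. Since $x^0$ is a convex combination of unit vectors, $|c_\nu(e_i-x^0)|<B$. Set $f^i=\sum_\nu c_\nu(e_i-x^0)\,\phi^\nu$. By Eq. (5),
$$\|\mathbf u(e_i)-v-Gf^i\|_\infty\le2mB\eta=\delta/2.\qquad∎$$

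## E Omitted Proofs in Section 8

### E.1 Proof of Theorem 8.1

Normalize $\alpha=1$ and write $U(x,k)=g(x)+u(x,k)$. To *test* a matrix $w$ means to submit the type $-w$. The answer $(x,k)$ maximizes $U$ subject to $k\in\operatorname{argmin}w(x,\cdot)$. If $u(x,k)\le\min_\ell u(x,\ell)+\delta$, then $U(x,k)\le V^-+\delta$ and $-w$ is the required type.

Put $\chi=\delta2^{-n-1}$. The next lemma uses one query to obtain evidence against one of two disagreeing guesses for $u$.

**Lemma E.1.** *Let $(x,k)$ be the answer to testing $w$, and suppose that $\min_\ell w'(x,\ell)\le w'(x,k)-\delta/2$. One query yields a linear functional $c$ on matrices, of Euclidean norm at most 4, such that $c(u)\le0$ and either*

*(a) $c(w')\ge\chi$, or*

*(b) $c(w)\ge0$ and $c(w')\le-\chi$.*

*Proof.* Follow the minimizers of $w(x,\cdot)+s\,w'(x,\cdot)$ as $s$ increases from 0. This gives actions $k=k_0,k_1,\dots,k_N$ with $N<n$, where $k_{i-1}$ and $k_i$ are both minimizers at some $s_i\ge0$. The numbers $I_i=w'(x,k)-w'(x,k_i)$ increase from $I_0=0$ to $I_N\ge\delta/2$. Some $i$ satisfies $I_i\ge2I_{i-1}+2\chi$, since otherwise $I_N<2^n\chi=\delta/2$.

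Test $w+s_iw'$, and let $(x',k')$ be the answer. Choose $k''\in\operatorname{argmin}w(x',\cdot)$. For a matrix $M$, define
$$D(M)=M(x',k')-M(x',k''),\qquad c_\ell(M)=M(x,\ell)-M(x,k)-D(M).$$
The first test gives $U(x',k'')\le U(x,k)$. The second gives $U(x',k')\ge U(x,\ell)$ for $\ell\in\{k_{i-1},k_i\}$. Subtracting cancels $g$ and yields $c_\ell(u)\le0$ for both of these actions.

If $c_{k_{i-1}}(w')\ge\chi$, then (a) holds. Otherwise $D(w')>-I_{i-1}-\chi$, and we take $c=c_{k_i}$. Then
$$c(w')=-I_i-D(w')\le-\chi.$$
Since $k'$ minimizes $(w+s_iw')(x',\cdot)$, we have $D(w)\le-s_iD(w')\le s_i(I_{i-1}+\chi)$. Finally,
$$w(x,k_i)-w(x,k)\ge w(x,k_i)-w(x,k_{i-1})=s_i(I_i-I_{i-1})\ge s_i(I_{i-1}+2\chi).$$
Hence $c(w)\ge0$, and (b) holds. ∎

We use the shallow-cut ellipsoid method [Grötschel et al., 1988, Section 3.3]. Given an ellipsoid $\mathcal E\subset\mathbb R^{mn}$ with center $w$ and a nonzero functional $c$, it computes an ellipsoid containing
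$$\Big\{M\in\mathcal E:\ c(M-w)\le\tfrac1{2mn}\max_{M'\in\mathcal E}c(M'-w)\Big\}$$
whose volume is smaller by a factor $e^{-\Omega(1/(mn))}$. Polynomial precision suffices for polynomially many steps.

Let $\mathcal B$ be the ball of radius $\chi/(8mn)$ around $u$. Start every run from the ball of radius $mn+1$ around the origin. There is then a bound $N_*=O((mn)^2\log(mn/\chi))$ such that no sequence of $N_*$ cuts can retain $\mathcal B$.

The algorithm maintains an outer ellipsoid $\mathcal E\supseteq\mathcal B$. It tests the center $w$ and receives $(x,k)$. For each $\ell\ne k$, it then runs an inner ellipsoid for at most $N_*$ steps. At inner center $w'$ it acts as follows.

1. If $w'\notin\mathcal E$, cut with a hyperplane separating $w'$ from $\mathcal E$.
2. Otherwise, if $w'(x,\ell)>w'(x,k)-\delta/2$, keep the matrices $M$ with $M(x,\ell)-M(x,k)\le w'(x,\ell)-w'(x,k)$.
3. Otherwise apply Lemma E.1. In case (a), keep $\{M:c(M)\le c(w')\}$. In case (b), cut the outer ellipsoid with $c$ and start again from its new center.

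The outer cut retains $\mathcal B$. Indeed, $\mathcal E$ is symmetric about $w$ and contains $w'$, so $\max_{M'\in\mathcal E}c(M'-w)\ge c(w)-c(w')\ge\chi$. Meanwhile $c(M-w)\le\chi/(2mn)$ on $\mathcal B$. Thus there are fewer than $N_*$ outer cuts.

If $u(x,\ell)\le u(x,k)-\delta$, every inner cut for $\ell$ retains $\mathcal B$, so that run must end in case (b). When all inner runs finish without case (b), we therefore have $u(x,k)\le\min_\ell u(x,\ell)+\delta$, and we output $-w$. The number of queries is $O(nN_*^2)$. ∎

### E.2 Proof of Corollary 8.2

Fix $j$. Apply Theorem 8.1 to the other actions, keeping $j$ strictly dominated, and scale the resulting columns into $[-1,1]$. For $t\in[0,1]$, give action $j$ the payoff $1+(4/\delta)(u^F(x,j)-t)$.

Action $j$ is now a best response whenever $u^F(x,j)\ge t$, and only when $u^F(x,j)\ge t-\delta/2$. Every profile with another best response is worth at most $V_j^-+\alpha\delta$ to the leader. The answer must therefore use $j$ if some $x$ has $u^F(x,j)\ge t$ and $g(x)+\alpha u(x,j)>V^-_j+\alpha\delta$.

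Query $t=0$, and then run binary search on $t$ to length $\delta/2$, raising $t$ when the answer uses $j$. Repeat for every $j$ and return the best equilibrium observed. ∎

### E.3 Proof of Theorem 8.3

As in the lower bound of Peng et al. [2019] for learning to commit, we hide a small profitable region among exponentially many candidates.

**Construction.** Let $D=m-2$, and name the rows $0,1,\dots,D$ and $*$. Set
$$u(x,1)=1/4,\qquad u(x,2)=1-x_*,\qquad u^F(x,1)=0,\qquad u^F(x,2)=1-2x_*.$$
Let $z$ be uniform on rows $0,\dots,D$, and let $b_i=(e_i-e_0)/(2D+2)$ for $i=1,\dots,D$. Put $\lambda=1/(4D+4)$ and $\Lambda=300m^2$. For $\sigma\in\{\pm1\}^D$, define the following *peaks* $P\in\Delta_m$ and heights $c_P$:

- the $2D$ points $N_i^\pm=(z\pm b_i+e_*)/2$, with height $0$;
- the point $e_*$, with height $1$;
- the point $x_\sigma=z+\frac2D\sum_i\sigma_ib_i$, with height $\lambda-3$.

Let $g_\sigma(x)=\max_P(c_P-\Lambda\|x-P\|_\infty)$, and let $g_0$ be the same maximum without the peak $x_\sigma$. The crowd is $\alpha g_\sigma/4$, which is 1-Lipschitz. The oracle returns the lexicographically smallest maximizer.

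Measure mass in units of $\alpha$, and let $y(x)\in[0,1]$ be the mass responding 2. Up to scale and an additive constant, the objective is
$$g_\sigma(x)+y(x)(3-4x_*).$$
It is nonnegative at each $N_i^\pm$. So every maximizer lies within $4/\Lambda$ of the peak that attains $g_\sigma$ there. The same holds for $g_0$.

Describe a type by $h=\theta(\cdot,2)-\theta(\cdot,1)$. Call it *valid* if $h(e_*)>0$ and $h(N_i^\pm)<0$ for all $i$ and both signs. A valid type satisfies $h(z)+|h(b_i)|+h(e_*)<0$. After scaling so that $h(z)=-1$, it has $|h(b_i)|<1$, and all its coefficients are at most $4m$ in absolute value. It therefore changes by less than $1/16$ over $\ell_\infty$-distance $4/\Lambda$.

**Proof of (i).** Give the whole budget to the type with $h(z)=-1$, $h(b_i)=3\sigma_i/4$ and $h(e_*)=1/8$. Then $h(N_i^\pm)\le-1/16$ and $h(x_\sigma)=1/2$. The response is 1 near each $N_i^\pm$, and 2 near $e_*$ and $x_\sigma$. The peaks $N_i^\pm$ and $e_*$ thus yield at most $0$. The peak $x_\sigma$ yields $\lambda$, attained only at $x_\sigma$ itself. The learner's payoff there is 1.

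**Proof of (ii).** For a fixed query, let $V_0\ge0$ be the optimal value under $g_0$. Say that the query *hits* $\sigma$ if some $x$ satisfies
$$\lambda-3-\Lambda\|x-x_\sigma\|_\infty+y(x)(3-4x_*)\ge V_0.$$
Without a hit, the maximizers under $g_\sigma$ and $g_0$ coincide. They have $x_*\ge1/2-4/\Lambda$, so the learner's payoff is at most $8/\Lambda<1/2$.

A hit implies $V_0\le\lambda$, $y(x)\ge1-\lambda$ and $\|x-x_\sigma\|_\infty\le\lambda/\Lambda$. Evaluating the objective at the $2D+1$ peaks of $g_0$ shows that each condition for validity fails on mass at most $\lambda$. So valid types with $h(x)\ge0$ have mass at least $1-(2D+2)\lambda=1/2$. Each such type, after scaling, has $h(x_\sigma)\ge-1/2$, that is,
$$\sum_i\sigma_ih(b_i)\ge D/4.$$
For a fixed valid type and uniform $\sigma$, Hoeffding's inequality bounds the probability of this event by $e^{-D/32}$. By Markov's inequality, a fixed query hits with probability at most $2e^{-D/32}$.

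Run the algorithm against $g_0$. Its queries are independent of $\sigma$, and its run against $g_\sigma$ is identical until the first hit. A union bound proves (ii).

**One additional follower.** Give this follower an action $(P,i,\pm)$ for each peak, row and sign. Its own payoff is $2P\cdot x-\|P\|_2^2\pm\nu(x_i-P_i)$, for a sufficiently small $\nu>0$. The leader's payoff is $\frac12+\frac\alpha4\big(c_P\mp\Lambda(x_i-P_i)\big)\in[0,1]$.

A best response always selects a signed coordinate attaining $\|x-P\|_\infty$. Distinct peaks are at least $1/(4m)$ apart, so within $4/\Lambda$ of a peak the follower selects that peak. The resulting crowd is at most $\frac12+\alpha g_\sigma/4$ everywhere, with equality at every maximizer of every query. The sets of maximizers are therefore unchanged. ∎
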